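# Fair Ranking with Noisy Protected Attributes without Relaxing the Fairness Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utility-maximizing ranking when group memberships are random and upper bounds on every group's count in every prefix must hold with probability $1-\delta$. The guarantee of Mehrotra and Vishnoi compares the output with rankings that obey stricter bounds. With $n$ positions and $p$ groups, the gap at a bound $U$ has order at least $\sqrt U\log(np/\delta)$. We remove this gap. For any constant number of disjoint groups and any Monge utility, such as DCG, a deterministic quasi-polynomial-time algorithm matches the optimal utility and meets the *same* bounds with probability $1-\delta-\eta$. For overlapping groups and arbitrary nonnegative utilities, it does so with a $1-\eta$ fraction of the optimal utility, provided the membership probabilities are bounded away from 0 and 1. For an unrestricted number of groups, we show that the worst-case margin needed by constraints on expected counts has order $\sqrt{U\log(p\log U/\delta)}$, and we attain it in polynomial time up to an additive rounding term.

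## 1 Introduction

A ranking algorithm chooses $n$ out of $m$ items and orders them. Since the top positions receive most of the attention, a common fairness requirement caps, for every $k$, the number of items from each socially salient group among the first $k$ positions [CSV18]. Equal and proportional representation both have this form.

Enforcing the caps requires knowing the groups. Group labels are often inferred by a classifier or randomized for privacy, and treating such labels as correct can defeat the purpose of fair ranking [GDW21]. Mehrotra and Vishnoi [MV22] therefore model memberships as independent random variables with known probabilities. They ask for the best ranking that respects all caps with probability $1-\delta$.

Let $U_{k\ell}$ be the cap on group $\ell\in[p]$ in the first $k$ positions, and let
$$\gamma_k=12\log(2np/\delta)\cdot\max_\ell U_{k\ell}^{-1/2}.$$
Their main theorem [MV22, Theorem 4.1] gives, for each $c>1$, an integer program whose optimum respects the caps $U_{k\ell}(1+c\gamma_k)$ with probability $1-\delta$. Its utility is at least that of any ranking which respects the stricter caps $U_{k\ell}(1+(c-\sqrt c)\gamma_k)$ with that probability. The program is NP-hard. Their efficient algorithm [MV22, Theorem 4.3] has relaxation $O(d\gamma_k)$ for a parameter $d>2$. With utilities in $[0,1]$, it loses a factor $1-1/d$ and a further additive $\widetilde O(\sqrt{dn})$.

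They also show that some instances admit no ranking unless the caps are raised by $\Omega(\sqrt{U_{k\ell}})$. That lower bound concerns which caps are achievable. It leaves open whether, given achievable caps, one can compete with the best ranking for those same caps.

**Our Contributions.** We show that one can. For constant $p$, we give an approximation scheme that leaves every cap unchanged and increases the failure probability by an arbitrarily small $\eta$ (Theorem 4.1). It loses no utility for disjoint groups and Monge utilities. It loses a factor $1-\eta$ for overlapping groups and general utilities when no membership is nearly certain. On all remaining instances, a polylogarithmic additive relaxation suffices, and some relaxation is necessary (Proposition 4.6).

We also strengthen the theorem of [MV22] in its full generality. The factor $\log(np/\delta)$ can be replaced by $\sqrt{\log(p\log U_{k\ell}/\delta)}$, apart from a lower-order term (Theorem 4.2). This order is optimal (Theorem 4.3). A deterministic polynomial-time algorithm attains it up to an additive rounding term, with no additive loss of utility (Theorem 4.4).

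## 2 Related Work

**Fair Ranking.** For known groups, Celis, Straszak and Vishnoi [CSV18] give exact algorithms under the Monge condition when the groups are disjoint or there are few membership patterns. They use the fact that items with the same pattern can be ranked in order of quality. Under noise, all $m$ items may have different distributions.

**Fairness with Noisy Attributes.** Mehrotra and Celis [MC21] impose constraints on expected counts for subset selection, and [MV22] develops this approach for rankings. Kliachkin et al. [KPMF24] randomize rankings without using protected attributes. We know of no improvement to the guarantees of [MV22] in their model.

**Chance-Constrained Optimization.** Approximation schemes for stochastic knapsack that relax the capacity appear in [GI99, LY13]. Closest in spirit to Theorem 4.1 is the work of De [De18], who keeps the capacity exact and relaxes the overflow probability. We borrow this form of guarantee, and the separate treatment of small and large variance, from that work and from [DP15]. Knapsack involves one random sum. Here $np$ dependent sums must be controlled together, and the order of the items must also be chosen.

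**Rounding and Concentration.** Our rounding lemmas build on the Beck–Fiala argument [BF81], bit-by-bit rounding [LSV86], and the cutting of long alternating cycles [AFK02, CVZ11]. Rounding a doubly stochastic matrix while preserving prefix sums is also studied in [NRS18, Mag26]. We must preserve utility as well. Theorem 4.2 uses the classical device of applying a maximal inequality on geometric scales; see [HRMS21].

## 3 Model of Fair Ranking with Noisy Attributes

**Ranking Problem.** Placing item $i\in[m]$ at position $j\in[n]$ earns $W_{ij}\ge0$. We append $m-n$ positions with zero utility and vacuous caps. A *ranking* is then an $m\times m$ permutation matrix $R$, with utility $\langle W,R\rangle$. A *fractional ranking* is a doubly stochastic matrix $X$. Write $Y_{ik}(X)=\sum_{j\le k}X_{ij}$.

We call $W$ *Monge* if the padded matrix satisfies
$$W_{ij}+W_{i'j'}\ge W_{ij'}+W_{i'j}\qquad\text{for all } i<i',\ j<j'.$$
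This holds under the standing assumption of [CSV18]. In particular, it holds when $W_{ij}=w_iv_j$ with $w,v$ nonnegative and nonincreasing. This includes the DCG utilities used in the experiments of [MV22].

**Definition 3.1 (Noise Model).** Item $i$ has a membership vector $Z_i\in\{0,1\}^p$ with law $\pi_i$ and mean $P_i=(P_{i1},\dots,P_{ip})$. The vectors $Z_1,\dots,Z_m$ are independent. The groups are *disjoint* if each $Z_i$ always has at most one nonzero entry.

For disjoint groups, $P$ determines the laws. For overlapping groups, the probability of meeting all caps depends on more than $P$, so Theorem 4.1 takes the laws as input. Our other algorithms need only $P$. Define
$$S_{k\ell}(R)=\sum_iY_{ik}(R)Z_{i\ell},\qquad \mu_{k\ell}(X)=\sum_iY_{ik}(X)P_{i\ell}.$$

**Definition 3.2 (Failure Probability).** For a matrix $B$ of caps,
$$\operatorname{fail}_B(R)=\Pr[\exists k,\ell:\ S_{k\ell}(R)>B_{k\ell}].$$

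**Problem 3.3.** Given $B$ and $\delta$, find a ranking that attains
$$\operatorname{OPT}(B,\delta)=\max\{\langle W,R\rangle:\ \operatorname{fail}_B(R)\le\delta\}.$$

Input caps are integers in $[1,m]$, and all other inputs are rational. The $(\varepsilon,\delta)$-constraint of [MV22] is the case $B_{k\ell}=\min\{m,\lfloor U_{k\ell}(1+\varepsilon_k)\rfloor\}$. Whenever we compare with $\operatorname{OPT}(B,\delta)$, we assume that a feasible ranking exists.

### 3.1 Challenges in Solving Problem 3.3

Expected counts do not determine the failure probability. A prefix of nearly certain items may sit at its cap, whereas a prefix of uncertain items must stay well below it. One could sort items into classes with similar laws and match the class counts of an optimal ranking. With polylogarithmically many classes, however, the expected count at position $k$ can drift by $k/\operatorname{polylog}m$, which may be much larger than its standard deviation.

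We use class counts only to control the fluctuations around the mean, and we control the means by separate linear constraints. Rounding perturbs the means slightly. Where the accumulated variance is large, the perturbation rarely changes whether a cap holds. Where it is small, an error of a single item matters, and the rounding must respect certain counts exactly.

## 4 Theoretical Results

Our main result has the same caps in the guarantee as in the benchmark.

**Theorem 4.1.** *Fix $p$ and $\rho>0$. There is a deterministic algorithm that takes $\pi_1,\dots,\pi_m$, $W$, $B$, $\delta$ and $\eta\in(0,1)$, runs in time $\exp\big((\log(2m)/\eta)^{O(1)}\big)$ times a polynomial in the input length, and has the following guarantees.*

*(a) If the groups are disjoint and $W$ is Monge, it finds a ranking $R$ with*
$$\operatorname{fail}_B(R)\le\delta+\eta\quad\text{and}\quad\langle W,R\rangle\ge\operatorname{OPT}(B,\delta).$$

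*(b) If all entries of $P$ lie in $[\rho,1-\rho]$, then for any groups and any $W\ge0$ it finds a ranking $R$ with*
$$\operatorname{fail}_B(R)\le\delta+\eta\quad\text{and}\quad\langle W,R\rangle\ge(1-\eta)\operatorname{OPT}(B,\delta).$$

*(c) On every instance, the conclusion of (b) can be achieved with $\operatorname{fail}_{B+\sigma}$ in place of $\operatorname{fail}_B$, where $\sigma=(\log(2m)/\eta)^{O(1)}$.*

The corresponding gap between caps in [MV22, Theorem 4.1] is at least $12\sqrt{cU_{k\ell}}\log(2np/\delta)$. Here it is zero in (a) and (b), and it does not grow with the cap in (c). Some loss such as $\eta$ is needed: [MV22, Section 7] shows that Problem 3.3 is NP-hard for two disjoint groups and utilities $W_{ij}=w_i$.

**Any Number of Groups.** For $u\ge1$ and $\delta\in(0,\frac12]$, let
$$\Lambda(u)=\ln\frac{p\,\log_2^2(8u)}{\delta},\qquad \Gamma(u)=\sqrt{u\Lambda(u)}+\Lambda(u).$$
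We apply $\Gamma$ to matrices entrywise. Consider the program
$$\max_R\ \langle W,R\rangle\quad\text{s.t.}\quad \mu_{k\ell}(R)\le B_{k\ell}+\big\lceil\sqrt{B_{k\ell}}\,\big\rceil+1\quad\text{for all }k,\ell.\tag{1}$$

**Theorem 4.2.** *For all $p,P,W,B$ and $\delta\in(0,\frac12]$, every ranking $R$ feasible for Program (1) has $\operatorname{fail}_{B+5\Gamma(B)}(R)\le\delta$. The value of the program is at least $\operatorname{OPT}(B,\frac12)\ge\operatorname{OPT}(B,\delta)$.*

The margin at a cap depends neither on $n$ nor on the other groups' caps. For fixed $p$ and $\delta$, it grows as $\sqrt{B\log\log B}$.

**Lower Bound on Fairness Guarantee.** The lower bound in [MV22, Theorem 4.2] has order $\sqrt{U\log(1/\delta)}$. The dependence on $p$ and the iterated logarithm are necessary too.

**Theorem 4.3.** *Let $p\ge2$, $\delta\in(0,\frac14]$, $N=\lfloor n/p\rfloor$ and $\Lambda_0=\ln(p\ln(N)/\delta)$. Suppose that $37\le\Lambda_0\le\sqrt N$, and that each item belongs to a uniformly random one of $p$ disjoint groups. For every ranking, with probability greater than $\delta$, there are a group $\ell$ and an integer $u\in[\sqrt N,N]$ with*
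$$S_{pu,\ell}>u+\tfrac17\sqrt{u\Lambda_0}.$$

On this instance, every ranking is feasible for Program (1) with the equal-representation caps $B_{k\ell}=\lceil k/p\rceil$. Moreover, $\sqrt{u\Lambda_0}=\Theta(\Gamma(u))$ in the stated range. Thus the fairness guarantee of Theorem 4.2 is optimal up to an absolute constant.

**A Polynomial-Time Algorithm.** Let $\Delta=\max\{1,\max_i\|P_i\|_1\}$. For disjoint groups, $\Delta=1$.

**Theorem 4.4.** *For all $p,P,W,B$, $\delta\in(0,\frac12]$ and $\eta\in(0,1)$, a deterministic polynomial-time algorithm finds a ranking $R$ with $\langle W,R\rangle\ge(1-\eta)\operatorname{OPT}(B,\frac12)$ and $\operatorname{fail}_{B'}(R)\le\delta$, where*
$$B'_{k\ell}=B_{k\ell}+O\big(\Gamma(B_{k\ell})+\Delta\log^2(2k)/\eta\big).$$
*If $W$ is Monge, one can instead obtain utility at least $\operatorname{OPT}(B,\frac12)$, with $\Delta\log^4(2m)$ in place of $\Delta\log^2(2k)/\eta$.*

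For equal representation with fixed $p$ and $\eta$, the margin is $O(\Gamma(B_{k\ell}))$ at every position. At the particular fairness level of [MV22], polynomial time suffices to remove the gap whenever the original caps can be met in expectation.

**Corollary 4.5.** *Fix $p$, $\psi>0$, $c>1$ and $\delta\in(0,\frac12]$, and let $n$ be sufficiently large. Suppose that $U_{k\ell}\ge\max\{1,\psi k\}$ for all $k,\ell$, and that some fractional ranking has $\mu_{k\ell}\le U_{k\ell}$ for all $k,\ell$. In polynomial time, one can find a ranking that satisfies the $(c\gamma,\delta)$-constraint and has at least a $1-O(\sqrt{\log\log n/\log n})$ fraction of the best utility under that same constraint.*

**Necessity of the Hypotheses.** Unless NP has quasi-polynomial-time algorithms, the next result rules out dropping the Monge condition in Theorem 4.1(a), dropping the condition on $P$ in (b), or taking $\sigma=0$ in (c).

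**Proposition 4.6.** *For some $\eta_0>0$, approximating $\operatorname{OPT}(B,0)$ within a factor $1-\eta_0$ is NP-hard. This holds for two disjoint groups, 0/1 matrices $P$ and $W$, and $B_{k\ell}=\lceil k/2\rceil$ for $k\le n$.*

## 5 Proofs of Main Theoretical Results

### 5.1 Proof of Theorem 4.1

In this subsection, hidden constants may depend on $p$ and $\rho$. It suffices to obtain failure probability $\delta+O(\eta)$ and then rescale $\eta$. We may assume $\eta\le\rho/2$. Fix a ranking $R^*$ that attains $\operatorname{OPT}(B,\delta)$. Starred quantities refer to $R^*$.

**Notation.** Let $z_i$ be a most likely value of $Z_i$, called its *mode*. In each $\pi_i$, move every mass smaller than $\eta/(2^pm)$ to the mode. This changes every failure probability by at most $\eta$ and preserves disjointness. From now on, $\pi_i$ and $P$ refer to the modified laws.

Item $i$ *flips* in group $\ell$ if $Z_{i\ell}\ne z_{i\ell}$. Let $f_{i\ell}$ be the probability of this event. Since $\pi_i(z_i)\ge2^{-p}$, we have $\operatorname{Var}Z_{i\ell}\ge2^{-p}f_{i\ell}$. In case (b), $f_{i\ell}\ge\rho/2$. Define
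$$M_{k\ell}(X)=\sum_iY_{ik}(X)z_{i\ell},\qquad V_{k\ell}=\sum_iY_{ik}(R^*)f_{i\ell},\qquad N_I(X,k)=\sum_{i\in I}Y_{ik}(X).$$

**Classes and Parameters.** Let $L=\lceil\log_2(2m/\eta)\rceil$. When $1/\theta$ is a positive integer, the *$\theta$-label* of item $i$ consists of $z_i$ and the numbers $\lfloor\theta^{-1}\log_2\pi_i(y)\rfloor$ for $y\in\{0,1\}^p$, with $\log_20=-\infty$. There are $O(L/\theta)^{2^p}$ possible labels.

Items with the same 1-label form a *coarse class*. Let $K_0$ be the number of coarse classes. For a sufficiently large constant $\kappa$, put
$$E=\lceil\kappa K_0L^4/\eta\rceil,\qquad V_0=(LE/\eta)^2,\qquad 1/\theta=\lceil V_0^3/\eta^2\rceil .$$
Items with the same $\theta$-label form a *fine class*. Let $K$ be the number of fine classes, and put $H=KE/\theta$. Each of $K_0,E,V_0,1/\theta,K,H$ is at most $(L/\eta)^{O(1)}$.

In this proof, $c$ denotes a fine class and $C$ a coarse class. Every fine class lies inside a coarse class. Write $f_{I\ell}=\max_{i\in I}f_{i\ell}$. Flip probabilities within a coarse class differ by a factor of at most 2, so
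$$\sum_Cf_{C\ell}N^*_C(k)\le2V_{k\ell}.\tag{2}$$

**Pinned Positions and Epochs.** Position $k$ is *quiet* for group $\ell$ if $V_{k\ell}\le V_0$, and *loud* otherwise. Divide the quiet positions into intervals, called *windows*, according to the value of $\lfloor V_{k\ell}V_0/\eta\rfloor$. In each window, *mark* the two endpoints and the first and last minimizers of $B_{k\ell}-M^*_{k\ell}$. Each group has $O(V_0^2/\eta)$ marks.

We *pin* the following positions:

- every position marked for some group;
- for every coarse class $C$, the position of the $s$-th item of $C$ in $R^*$, whenever $s\le H$ or $s=\lceil(1+\theta)^t\rceil$ for an integer $t\ge0$.

There are $(L/\eta)^{O(1)}$ pinned positions. An *epoch* is a single pinned position or a maximal interval of unpinned positions. Epochs have the following property.

> **(★)** If $N$ items of $C$ precede an unpinned epoch in $R^*$, then $R^*$ places at most $\theta N$ items of $C$ in that epoch. It places none if $N<H$.

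Indeed, if $N<H$, the next item of $C$ is pinned. Otherwise, choose $t$ with $N<(1+\theta)^t\le(1+\theta)N$. The epoch then holds at most $\lceil(1+\theta)^t\rceil-1-N\le\theta N$ items of $C$.

**The Algorithm.** The *profile* of $R^*$ lists the pinned positions and their items. For each epoch $J$, it also lists the number $n_{Jc}$ of items from each fine class in $J$, and the integers
$$\beta_{J\ell}=\min_{k\in J}(B_{k\ell}-M^*_{k\ell}),\qquad \beta'_{J\ell}=\Big\lfloor\min_{k\in J}(B_{k\ell}-\mu^*_{k\ell})\Big\rfloor .$$
Thus a profile consists of $(L/\eta)^{O(1)}$ integers in $[-m,m]$.

The algorithm tries every possible profile. For each, it maximizes $\langle W,X\rangle$ over fractional rankings that put the pinned items in their positions and satisfy
$$\sum_{i\in c,\,j\in J}X_{ij}=n_{Jc},\qquad M_{k\ell}(X)\le B_{k\ell}-\beta_{J\ell},\qquad\mu_{k\ell}(X)\le B_{k\ell}-\beta'_{J\ell}\tag{3}$$
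for all $J,c,\ell$ and $k\in J$. If this linear program is feasible, the algorithm rounds its solution as in Proposition 5.1.

It then computes the failure probability of the rounded ranking under the original laws, using the caps $B+\sigma$ in case (c). Dynamic programming over the states $(k,S_{k1},\dots,S_{kp})$ does this exactly in polynomial time. The algorithm returns the best ranking that meets the required failure probability.

The analysis rests on two propositions.

**Proposition 5.1.** *Let $X$ be feasible for the linear program given by the profile of $R^*$. In polynomial time, one can find a ranking $R$ with $\langle W,R\rangle\ge(1-\eta)\langle W,X\rangle$ such that:*

- **(R1)** *$R$ agrees with $R^*$ at pinned positions;*
- **(R2)** *$|N_c(R,k)-N^*_c(k)|\le E$ for all $c$, whenever $k$ ends an epoch;*
- **(R3)** *$\mu_{k\ell}(R)\le B_{k\ell}-\beta'_{J\ell}+E$ for all $\ell$, $J$ and $k\in J$.*

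*In case (a), one can also ensure $\langle W,R\rangle\ge\langle W,X\rangle$ and:*

- **(R4)** *$N_C(R,k)=N^*_C(k)$ for all $C$, whenever $k$ ends an epoch;*
- **(R5)** *$M_{k\ell}(R)\le B_{k\ell}-\beta_{J\ell}$ for all $\ell$, $J$ and $k\in J$.*

**Proposition 5.2.** *A ranking $R$ as in Proposition 5.1 has $\operatorname{fail}_B(R)\le\operatorname{fail}_B(R^*)+O(\eta)$ in cases (a) and (b). In case (c), the same bound holds for $\operatorname{fail}_{B+\sigma}(R)$, with $\sigma=O(H)$.*

*Proof of Theorem 4.1 assuming Propositions 5.1 and 5.2.* The number of profiles gives the running time. The ranking $R^*$ is feasible for the program of its own profile, so that program has value at least $\operatorname{OPT}(B,\delta)$. By the two propositions, its rounded solution has the stated utility and passes the final test. ∎

#### 5.1.1 Proof of Proposition 5.1

We use two rounding lemmas, proved in Section 5.1.3. In both, item $i$ carries a vector $a_i\in[0,1]^d$ with $\|a_i\|_1\le\Delta$, where $\Delta\ge1$. We write $A_k(X)=\sum_iY_{ik}(X)a_i$. The error bounds do not depend on $d$, which is what allows $E$ to be chosen before $\theta$.

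Call $X$ *serial on $I$* if the set $I$ has an ordering $i_1,i_2,\dots$ such that, for all $s$ and $k$,
$$Y_{i_sk}(X)=\min\{1,\max\{0,N_I(X,k)-s+1\}\}.$$
In that case, for each $k$, at most one item of $I$ has fractional $Y_{ik}$. No item does if $N_I(X,k)$ is an integer.

**Lemma 5.3.** *Let $W$ be Monge, $X$ a fractional ranking and $I\subseteq[m]$. In polynomial time, one can change the rows in $I$ to obtain a fractional ranking $X'$ that is serial on $I$ and satisfies, for all $k$,*
$$N_I(X',k)=N_I(X,k),\qquad\langle W,X'\rangle\ge\langle W,X\rangle,\qquad\|A_k(X')-A_k(X)\|_\infty=O(\Delta\log^4(2m)).$$

**Lemma 5.4.** *Let $W\ge0$, let $X$ be a fractional ranking and let $\eta\in(0,1)$. In polynomial time, one can find a ranking $R$ that keeps every entry of $X$ equal to 1 and satisfies, for all $k$,*
$$\langle W,R\rangle\ge(1-\eta)\langle W,X\rangle,\qquad\|A_k(R)-A_k(X)\|_\infty=O(\Delta\log^2(2k)/\eta).$$

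Let $a_i$ consist of $P_i$ followed by the indicator vector of the fine class of $i$. Then $\|a_i\|_1\le p+1$, and Lemma 5.4 gives (R1)–(R3) directly. In case (a), we instead use three steps, none of which lowers the utility.

*Step 1.* For each coarse class, apply Lemma 5.3 to its unpinned items. The mass of each coarse class at each position is unchanged. Hence every $M_{k\ell}$ is unchanged, and (R4) holds.

At the end of an epoch, the prefix mass of each of these sets is an integer. By seriality, every item now lies entirely within one epoch. Each fine class is affected by only one application of the lemma, so (R2) holds. Each $\mu_{k\ell}$ changes by $O(K_0L^4)$.

*Step 2.* For each epoch and each mode, apply Lemma 5.3 to the items with that epoch and mode. Items stay in their epochs, and every $M_{k\ell}$ is again unchanged. Prefix $k$ is affected only by the at most $p+1$ sets in its own epoch. So $\mu_{k\ell}$ changes by $O(L^4)$. Now, for each $k$ and each mode, at most one item with that mode has fractional $Y_{ik}$.

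*Step 3.* Let $R$ be a maximum-utility permutation in the support of the current matrix. By Birkhoff's theorem, no utility is lost. Every $Y_{ik}\in\{0,1\}$ is preserved. Thus (R1), (R2) and (R4) persist, and each $\mu_{k\ell}$ changes by at most $p+1$. This gives (R3).

Since the groups are disjoint, $M_{k\ell}$ counts items of a single mode. Step 3 therefore rounds it to its floor or its ceiling. Its upper bound in (3) is an integer, so (R5) holds. ∎

#### 5.1.2 Proof of Proposition 5.2

We use the maximal form of Bernstein's inequality.

**Fact 5.5** (see [Fre75]). *Let $T_1,T_2,\dots$ be independent, centered and bounded by 2 in absolute value, with total variance at most $v$. For $x>0$, the probability that some partial sum exceeds $\sqrt{2vx}+2x$ is at most $e^{-x}$.*

We first show that nearby prefixes of $R$ and $R^*$ have similar compositions.

**Lemma 5.6.** *Let $k,k'$ lie in the same epoch $J$, and put*
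$$D=\sum_cf_{c\ell}\,|N_c(R,k)-N^*_c(k')|.$$
*Then $D\le2\theta V_{k'\ell}+\theta H$. In cases (a) and (b), $D=O(\theta V_{k'\ell})$.*

*Proof.* By (R2) and the monotonicity of prefix counts, $|N_c(R,k)-N^*_c(k')|$ is at most $E$ if $J$ is pinned, and at most $E+n_{Jc}$ otherwise. The terms $E$ add up to $KE=\theta H$. For unpinned $J$, property (★) gives $\sum_{c\subseteq C}n_{Jc}\le\theta N^*_C(k')$. The first claim now follows from (2).

In case (a), a coarse class with $N^*_C(k')\ge H$ contributes at most $2\theta f_{C\ell}N^*_C(k')$ to $D$. Suppose instead that $N^*_C(k')<H$. By (★), all items of $C$ that $R^*$ places up to the end of $J$ are pinned. By (R1) and (R4), $R$ puts these items in the same positions and has no other item of $C$ up to that point. Either $k=k'$ or none of these items lies in $J$. So $C$ contributes zero, and (2) gives $D\le4\theta V_{k'\ell}$.

In case (b), note that the first $H$ positions are all pinned. Hence $D=0$ if $k'\le H$. Otherwise $H\le k'\le2V_{k'\ell}/\rho$, and the first claim suffices. ∎

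**The Coupling.** For each fine class and each $s$, pair the $s$-th item $i$ of the class in $R$ with its $s$-th item $i^*$ in $R^*$. Independently for each pair, draw $Z_i\sim\pi_i$ and $Z^*_{i^*}\sim\pi_{i^*}$ from a maximal coupling. Evaluate $R$ on $Z$ and $R^*$ on $Z^*$. Each ranking then sees the correct distribution. The two items of a pair have the same mode, and
$$\Pr[Z_{i\ell}\ne Z^*_{i^*\ell}]\le\sum_{y:\,y_\ell\ne z_{i\ell}}|\pi_i(y)-\pi_{i^*}(y)|\le\theta f_{i^*\ell}.$$

Fix a group $\ell$ and drop it from the notation. Let $\mathcal G$ be the event that $S^*_k\le B_k$ for all $k$. We show that, on $\mathcal G$ and outside an event of probability $O(\eta)$, the ranking $R$ meets all its caps for this group. A union bound over the groups then proves the proposition.

Let $\xi_k=S_k(R)-M_k(R)$ and $\xi^*_k=S^*_k-M^*_k$. For $k,k'$ in one epoch, write $\xi_k-\xi^*_{k'}=\sum_eT_e$, with one term for each pair $e$. The terms are independent and lie in $\{-1,0,1\}$. In class $c$, exactly $|N_c(R,k)-N_c^*(k')|$ pairs have one member inside its prefix and the other outside. Therefore
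$$\sum_e\Pr[T_e\ne0]\le\theta V_{k'}+D.\tag{4}$$

**Loud Positions.** For each position $k$, let $k'$ minimize $B_{k'}-\mu^*_{k'}$ over the epoch of $k$. By (R3),
$$S_k(R)-B_k\le S^*_{k'}-B_{k'}+E+1+\sum_e(T_e-\mathbb ET_e).$$
Apply Fact 5.5 with $x=L$, bounding the variance by (4) and Lemma 5.6. In cases (a) and (b), with probability at least $1-\eta$, all $k$ satisfy
$$S_k(R)-B_k\le S^*_{k'}-B_{k'}+O\big(E+\sqrt{\theta LV_{k'}}\big).\tag{5}$$
In case (c), there is an additional term $O(\sqrt{\theta LH})=O(H)$.

The last quiet position, if there is one, is pinned. So $k'$ is loud exactly when $k$ is. For loud $k'$, our choice of parameters bounds the error term in (5) by $\alpha\sqrt{V_{k'}}$, where $\alpha=O(\eta/L)$. It is therefore enough to prove
$$\Pr\big[\mathcal G\text{ holds and }S^*_k-B_k>-\alpha\sqrt{V_k}\text{ for some loud }k\big]=O(\eta).\tag{6}$$

Split the loud positions into at most $L$ intervals $\{k:v<V_k\le4v\}$, for $v=V_0,4V_0,\dots$. Consider a nonempty interval with first position $k_0$. The maximum of $S^*_k-B_k$ over the interval equals $S^*_{k_0}$ plus an integer random variable independent of $S^*_{k_0}$.

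A sum of independent Bernoulli variables with variance $w$ has characteristic function bounded in modulus by $\exp(-2w\sin^2(t/2))$. By Fourier inversion, each of its point probabilities is at most $w^{-1/2}$. Since $\operatorname{Var}S^*_{k_0}\ge2^{-p}v$, the maximum lies in $(-2\alpha\sqrt v,0]$ with probability
$$O\big((2\alpha\sqrt v+1)/\sqrt v\big)=O(\eta/L).$$
Summing over the intervals proves (6).

**Quiet Positions.** In case (c), the total error in (5) is $O(H)$ at quiet positions, and $\sigma$ absorbs it. In case (b), every quiet position satisfies $k\le2V_0/\rho\le H$. There the two rankings have the same items, each paired with itself, so $S_k(R)=S^*_k$.

Consider case (a). Apply (4) with $k'=k$ at each mark of the group. Except with probability $O(V_0^2/\eta)\cdot O(\theta V_0)=O(\eta)$, all terms $T_e$ vanish at all marks. Then at every mark $k$ we have $\xi_k=\xi^*_k$, and the two prefixes contain equally many flips.

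A window $[a,b]$ satisfies $V_b-V_a<\eta/V_0$. The probability that $R^*$ has two or more flips in $(a,b]$ for some window is therefore at most
$$\sum_{[a,b]}(V_b-V_a)^2\le\eta.$$
Exclude this event too. As $a$ and $b$ are marks, $R$ also has at most one flip in each $(a,b]$. Thus $\xi_k$ changes at most once within a window, and by one unit.

Fix a window. Let $\beta$ be the minimum of $B_k-M^*_k$ on it, attained first at $a'$ and last at $b'$. Since $a,a',b',b$ are pinned, (R5) gives
$$B_k-M_k(R)\ge\beta\ \text{ on }[a',b'],\qquad B_k-M_k(R)\ge\beta+1\ \text{ on }[a,b]\setminus[a',b'].$$
On $\mathcal G$, we have $\xi_{a'}=\xi^*_{a'}\le\beta$ and $\xi_{b'}=\xi^*_{b'}\le\beta$. Because $\xi$ changes at most once, $\xi_k\le\beta$ on $[a',b']$ and $\xi_k\le\beta+1$ on all of $[a,b]$. Hence $S_k(R)\le B_k$ throughout the window. ∎

#### 5.1.3 Proofs of Lemmas 5.3 and 5.4

Both proofs use a standard form of the Beck–Fiala argument [BF81].

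**Lemma 5.7.** *Let variables $x_e\ge0$ be partitioned into blocks that each sum to 1, and let $u_e$ be vectors with $\|u_e\|_1\le t$. In polynomial time, one can find a 0/1 vector $\hat x$ with exactly one 1 per block and $\|\sum_e(\hat x_e-x_e)u_e\|_\infty\le2t$.*

*Proof.* Suppose $N>0$ variables are fractional. Call a coordinate *heavy* if its absolute entries over these variables sum to more than $2t$. Fewer than $N/2$ coordinates are heavy, and at most $N/2$ blocks contain a fractional variable. Fix the integral variables, the block sums and the heavy coordinates of $\sum_ex_eu_e$. Move to a vertex of the resulting polytope. It has fewer than $N$ fractional variables, and we repeat. A coordinate is unchanged while it is heavy, and changes by at most $2t$ afterwards. ∎

*Proof of Lemma 5.3.* Write $N(k)=N_I(X,k)$ and $F(r,k)=\sum_{i\in I,\,i\le r}Y_{ik}(X)$. We first find an ordering of $I$ that approximates $F$, and then modify it to dominate $F$.

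Let $h=\lceil\log_2m\rceil+1$. Every point of $[m]$ lies in $h$ dyadic intervals, and every prefix is a disjoint union of at most $h$ of them. Apply Lemma 5.7 to the variables $X_{ij}$, with one block for each $i\in I$. The vector $u_{ij}$ has an entry $\mathbf 1[i\in Q,j\in Q']$ for each pair of dyadic intervals $Q,Q'$, and entries $a_i\mathbf 1[j\in Q']$ for each $Q'$. Its $\ell_1$ norm is at most $2\Delta h^2$.

This assigns a position $\tau_i$ to each $i\in I$. Let $C_k=\{i\in I:\tau_i\le k\}$ and $D_0=\lceil4\Delta h^4\rceil$. For all $r,k$,
$$\big||C_k\cap[r]|-F(r,k)\big|\le D_0,\qquad\Big\|\sum_{i\in C_k}a_i-\sum_{i\in I}Y_{ik}(X)a_i\Big\|_\infty\le D_0.\tag{7}$$
Sort $I$ by $\tau_i$, and let $I_s$ be its first $s$ items. If $s\in\{\lfloor N(k)\rfloor,\lceil N(k)\rceil\}$, then $I_s$ and $C_k$ are initial segments whose sizes differ by at most $D_0+1$. So (7) holds for $I_s$ in place of $C_k$, with error $D_1=2D_0+1$.

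Form $I_s^+$ by adding to $I_s$ the $D_1$ smallest elements of $I\setminus I_s$, or all of them if there are fewer. Let $I'_s$ consist of the $s$ smallest elements of $I^+_s$. The sets $I_s^+$ are nested and grow by at most one element at a time. Hence $I'_s\subset I'_{s+1}$, and these sets define an ordering of $I$.

Let $X'$ be serial on $I$ in this ordering, with prefix masses $N(k)$. Its row and column sums equal those of $X$. The prefix vector $(Y_{ik}(X'))_{i\in I}$ interpolates linearly between the indicators of $I'_{\lfloor N(k)\rfloor}$ and $I'_{\lceil N(k)\rceil}$. Each $I'_s$ arises from $I_s$ by exchanging at most $D_1$ items. Thus $\|A_k(X')-A_k(X)\|_\infty\le2D_1$.

For $s\in\{\lfloor N(k)\rfloor,\lceil N(k)\rceil\}$ and every $r$,
$$|I'_s\cap[r]|=\min\{s,\ |I_s\cap[r]|+D_1,\ |I\cap[r]|\}\ge\min\{s,\lceil F(r,k)\rceil\}.$$
The right side is linear in $s$ between consecutive integers. Defining $F'$ from $X'$, we obtain $F'(r,k)\ge\min\{N(k),\lceil F(r,k)\rceil\}\ge F(r,k)$. Finally, $F'-F$ vanishes when $r=m$ or $k=m$. Summation by parts and the Monge condition give
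$$\langle W,X'-X\rangle=\sum_{r,k<m}(W_{rk}-W_{r+1,k}-W_{r,k+1}+W_{r+1,k+1})\,(F'-F)(r,k)\ge0.\qquad∎$$

*Proof of Lemma 5.4.* Let $b$ be least with $2^b\ge m^3$. Write $X$ as a convex combination of at most $m^2$ permutations. Round the coefficients down to multiples of $2^{-b}$, and give the leftover weight, at most $1/m$, to the best of these permutations. Utility does not decrease, and each $A_k$ changes by at most 1. Set aside the entries equal to 1.

Represent the other entries by *tokens* $(i,j)$ of mass $2^{-b}$. A token is *paid* or *free*, and initially all are paid. The *value* of a paid token is its mass times $W_{ij}$, and a free token has value zero. We pass through levels $r=b,\dots,0$ with this invariant: tokens have mass $2^{-r}$, each remaining item has $2^r$ tokens, and each position has at most $2^r$ paid tokens.

We attach a vector to each token $(i,j)$. Suppose $j\in[2^t,2^{t+1})$. For each of the $t+1$ dyadic subintervals of this range that contain $j$, the vector has entries $(1,a_i)/(t+1)$ in coordinates reserved for that subinterval. Its $\ell_1$ norm is at most $\Delta+1$.

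*From level $r$ to level $r-1$.* Link the tokens of each item in pairs. Also link the paid tokens at each position in pairs, leaving at most one single. The links form paths and even cycles.

Let $\lambda_r=\lceil2r^2/\eta\rceil$. In each component, number the tokens consecutively and choose a residue class modulo $\lambda_r$ of least value. Make its tokens free and delete their position links. This loses at most a $1/\lambda_r$ fraction of the value. Chosen tokens are now endpoints, and any $2\lambda_r$ consecutive tokens include a chosen one. So every component now has at most $3\lambda_r$ tokens.

Each component is bipartite. We keep one side of each component and double the kept masses. Each item keeps exactly half its tokens. At a position, each of the at most $2^{r-1}$ original pairs or singles leaves at most one paid token. The invariant is therefore preserved.

To choose the sides, apply Lemma 5.7 with one block per component, giving each side weight $\frac12$ and the sum of its token vectors. The mass-weighted sum of all token vectors then changes by $O(2^{-r}\lambda_r\Delta)$ in each coordinate. Reversing all the choices gives the same error bound. We take whichever of the two choices has larger value, so this step loses no value.

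*Completing the ranking.* Since $\sum_r1/\lambda_r\le\eta$, the final value, together with the entries set aside, is at least $(1-\eta)\langle W,X\rangle$. The total change in each coordinate is $\sum_rO(2^{-r}\lambda_r\Delta)=O(\Delta/\eta)$.

Each item now has a single position $\tau_i$. The prefix $[k]$ is a disjoint union of $O(\log(2k))$ of our dyadic intervals, each with $t\le\log_2k$. Hence
$$\Big\|\sum_{i:\tau_i\le k}(1,a_i)-(k,A_k(X))\Big\|_\infty\le E_k,\qquad E_k=O(\Delta\log^2(2k)/\eta).$$
The paid and set-aside items have distinct positions, and we leave them there. Fill the other positions with the free items, in order of $\tau_i$. The free items now in the first $k$ positions, and the free items with $\tau_i\le k$, are initial segments of the same order. Their sizes differ by $|k-|\{i:\tau_i\le k\}||\le E_k$. The final error is thus at most $2E_k$. Since $W\ge0$, placing the free items cannot lower the utility. ∎

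### 5.2 Proof of Theorem 4.2

**Lemma 5.8.** *For any ranking $R$, with probability at least $1-\delta$,*
$$S_{k\ell}(R)\le\mu_{k\ell}(R)+2\Gamma(u)\qquad\text{for all }k,\ell\text{ and all }u\ge\max\{1,\mu_{k\ell}(R)\}.$$

*Proof.* For each $\ell$ and each integer $t\ge0$, apply Fact 5.5 to the longest prefix with $\mu_{k\ell}\le2^t$. Use $v=2^t$ and $x_t=\ln(p(t+1)(t+2)/\delta)$. The failure probabilities sum to at most $\delta$. Given $u$, take $t=\lceil\log_2u\rceil$. Then $2^t\le2u$ and $x_t\le\Lambda(u)$, so the deviation is at most $2\sqrt{u\Lambda(u)}+2\Lambda(u)$. ∎

*Fairness.* Let $R$ be feasible for Program (1), and drop the subscripts $k,\ell$. Then $\mu\le3B$ and $\mu\le B+\sqrt B+2\le B+\Gamma(B)$. Since $\Lambda(B)\ge\ln18$, we have $\Lambda(3B)\le\frac43\Lambda(B)$, and hence $\Gamma(3B)\le2\Gamma(B)$. Lemma 5.8 with $u=3B$ gives the margin $5\Gamma(B)$.

*Utility.* Suppose $\operatorname{fail}_B(R)\le\frac12$, and that $x=\mu-B>0$ for some $k,\ell$. As $\operatorname{Var}S\le\mu$, Cantelli's inequality gives
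$$\tfrac12\le\Pr[S\le B]\le\frac{\mu}{\mu+x^2}.$$
Thus $x^2\le B+x$, so $x\le\sqrt B+1$. Every such $R$ is therefore feasible for Program (1). ∎

### 5.3 Proof of Theorem 4.3

We use three known facts.

1. A binomial variable with success probability at most $\frac12$ and mean $\nu$ is at least $(1+\varepsilon)\nu$ with probability at least $e^{-9\varepsilon^2\nu}$, provided $0<\varepsilon\le\frac12$ and $\varepsilon^2\nu\ge3$ [KY15].
2. Multinomial counts satisfy $\Pr[\forall\ell:\,D_\ell\le d_\ell]\le\prod_\ell\Pr[D_\ell\le d_\ell]$ [Mal68].
3. If the mean of a binomial variable is an integer, it is also a median [KB80].

Let $\lambda=\sqrt{\Lambda_0}/7$, and let $u$ range over the powers of two in $[\sqrt N,N]$. There are at least $\lfloor\frac12\log_2N\rfloor\ge\frac12\ln N$ of them. With $\nu=u/2$, let $\mathcal E_{u\ell}$ be the event
$$S_{pu,\ell}-S_{p\nu,\ell}\ge\nu+2\lambda\sqrt\nu.$$
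The assumptions on $\Lambda_0$ let us apply the first fact with $\varepsilon=2\lambda/\sqrt\nu$. It gives $\Pr[\mathcal E_{u\ell}]\ge e^{-36\Lambda_0/49}$.

Different values of $u$ involve disjoint sets of positions. By independence and the second fact, some $\mathcal E_{u\ell}$ occurs with probability at least
$$1-\exp\big(-\tfrac12p\ln N\cdot e^{-36\Lambda_0/49}\big)=1-\exp\big(-\tfrac12\delta e^{13\Lambda_0/49}\big)\ge1-e^{-8\delta}>2\delta.$$

Among the events that occur, select the one with the largest $u$ and then the smallest $\ell$. Whether $(u,\ell)$ is selected depends only on positions after $p\nu$. By the third fact, conditionally on this selection, $S_{p\nu,\ell}\ge\nu$ with probability at least $\frac12$. In that case $S_{pu,\ell}\ge u+2\lambda\sqrt{u/2}>u+\lambda\sqrt u$. ∎

### 5.4 Proof of Theorem 4.4

Solve the linear relaxation of Program (1). By Theorem 4.2, its value is at least $\operatorname{OPT}(B,\frac12)$. Round the solution by Lemma 5.4 with $a_i=P_i$. For Monge $W$, use Lemma 5.3 with $I=[m]$ instead. Its output is a ranking because $N_I(X,k)=k$. The utility claims follow.

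Fix $k,\ell$, and let $e\ge1$ be the bound on the rounding error. Then $\mu(R)\le B+\Gamma(B)+e$ and $\mu(R)\le u$, where $u=3B+e$. If $e\le B$, then $\Gamma(u)=O(\Gamma(B))$. Otherwise $\Gamma(u)\le\Gamma(4e)=O(e+\Lambda(1))$. In both cases, Lemma 5.8 gives the margin $O(\Gamma(B)+e)$. ∎

## 6 Proofs of Additional Theoretical Results

### 6.1 Proof of Corollary 4.5

Omitting subscripts, let $g=c\gamma_kU\ge\sqrt U\ln n$ and $B=\min\{m,\lfloor U+g\rfloor\}$. Only caps with $B<n$ can be violated, so consider one of these.

Let $X^1$ solve the relaxation of Program (1), and find $X^0$ with $\mu(X^0)\le U$ by linear programming. Apply Lemma 5.4 to $(1-\eta)X^1+\eta X^0$. The resulting ranking $R$ has utility at least $(1-\eta)^2\operatorname{OPT}(B,\delta)$, and
$$\mu(R)\le U+(1-\eta)g+\Gamma(B)+O(\log^2(2k)/\eta).$$

Put $\zeta=\sqrt{\log\log n/\log n}$. Since $\Lambda(2B)=O(\log\log n)$ and $B\le U+g$, we have $\Gamma(2B)=O(\zeta g)$. Also $\log^2(2k)=O(\sqrt k)=O(\sqrt U)=O(\zeta^2g)$. Choosing $\eta$ to be a large constant multiple of $\zeta$ gives
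$$\mu(R)+2\Gamma(2B)\le U+g\le2B.$$
Lemma 5.8 with $u=2B$ completes the proof. ∎

### 6.2 Proof of Proposition 4.6

Consider 3-CNF formulas with $q$ clauses in which each variable occurs five times. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\varepsilon q$ clauses [Fei98].

Replace each occurrence of a variable by a new copy, and color the resulting $q$ clauses red. Join the five copies of each variable by a cycle of implications, and color these $3q$ clauses blue. Each literal now appears at most once in each color, and satisfiability is preserved.

If the copies of a variable disagree, one of its implications is violated. So an assignment that violates $x$ new clauses yields one that violates at most $5x$ original clauses. In the negative case, therefore, $x\ge\varepsilon q/5$.

The two groups are the two colors. Give the $t$-th copy the positions $2t-1$ and $2t$, so that $n=6q$. The caps $\lceil k/2\rceil$ say exactly that each such pair holds one item of each color. Read the order (red, blue) as true and (blue, red) as false.

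Create one item for each clause, with the color of that clause. For each literal of the clause, the item has utility 1 at the position that receives its color when the literal is true. All other utilities are zero. Add $3q$ zero-utility items of each color.

Every unit of utility in a feasible ranking certifies a satisfied clause. Conversely, given an assignment, place each satisfied clause at the position of one of its true literals. These positions are distinct, because a literal appears at most once per color. The extra items fill the remaining positions. Thus the optimum is $4q$ in the positive case and at most $(1-\varepsilon/20)\cdot4q$ in the negative case. ∎

## 7 Limitations and Conclusion

Noise in group memberships limits which caps can be met, and Theorems 4.2 and 4.3 determine the worst-case margin. For caps that can be met, Theorem 4.1(a) and (b) show that no further relaxation is needed to compete with the best ranking.

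Theorem 4.1 is a complexity result. Its running time is quasi-polynomial, with an exponent that grows quickly with $p$, and we report no experiments. Whether polynomial time suffices for fixed $p$ and $\eta$ remains open. The error $\eta$ is additive, so preserving a very small $\delta$ is expensive. Theorem 4.4 runs in polynomial time for all $p$ and $\delta$, but its rounding term can dominate when $\Delta$ is large or the caps are very small relative to $k$. Like [MV22], we assume that items are independent and that their membership probabilities are known.
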